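# Sharp Temperature Dependence of the Sample Size in a Zero-Order SDE Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's zero-order optimization method samples the Gibbs measure $\propto e^{-\theta U}$ through an SDE. Its drift is estimated from $N$ Gaussian vectors, drawn once and scaled by a width parameter $\lambda$. When $U$ grows like an $m$-th power, the known error bound requires $N\gg\theta^{d/m}$. We determine how far this can be lowered, for the continuous-time sampler in fixed dimension $d$, as $\theta\to\infty$. Consider potentials with bounded domain and a unique, well-separated minimizer, near which $U$ has two-sided $m$-th power growth and $U^{1/m}$ is Lipschitz. (i) The least $N$ giving total variation error $1/4$ lies between $(\log\theta)^{1/(2\lambda)-o(1)}$ and $(\log\theta)^{1/\lambda}$. (ii) Both exponents are optimal on this class: every isotropic minimum attains the first, and explicit radial potentials approach the second. (iii) A time-dependent width, chosen using $\theta$ and $m$, keeps $N$ bounded. In contrast, for a double well with two global minimizers, the sampler with constant width needs more than $\theta^{d/m}$ vectors.

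## 1. Introduction

One way to minimize a function $U$ on $\mathbb R^d$ without derivatives is to draw a point from the Gibbs measure
$$\pi_\theta(dx)=f_\theta(x)\,dx\propto e^{-\theta U(x)}dx,\qquad\theta\gg1 .$$
The value of this approach depends on how the cost of the sampler grows with $\theta$.

Zhang [12] implements it with a transport SDE from [11], replacing the drift by a weighted average over $N$ Gaussian vectors. Let $\mu_t$ and $\mu_t^N$ be the laws of the exact and approximate processes. Theorem 3.2 of [12] treats densities supported in a ball of radius $K$, with $d\ge3$, $\varepsilon\le\gamma$ and $\lambda\ge9$ (the parameters are recalled below). It gives
$$\|\mu_t^N-\mu_t\|_{\rm TV}\le C\,e^{3K^2/(\varepsilon(1-t))}\,\|f_\theta\|_{L^2}\,N^{-1/2},\qquad t<1.\tag{1.1}$$
If $U$ is comparable to $|x-x_*|^m$, then $\|f_\theta\|_{L^2}^2\asymp\theta^{d/m}$. So (1.1) needs $N\gg\theta^{d/m}$, and it says nothing at the output time $t=1$. Yet the default values in [12, Algorithms 2 and 3] are $N=1000$ and $\theta=10^{100}$.

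The guarantees for related samplers also deteriorate quickly with $\theta$.

- **Schrödinger–Föllmer samplers.** Monte Carlo drifts are analyzed in [4], and with reused vectors in [8]. With fresh vectors, [9] obtains a Monte Carlo error $O(1/N)$ in total variation. The constants involve Lipschitz bounds and a positive lower bound for a density ratio, which degenerate as $\theta\to\infty$.
- **Reverse diffusions and smoothing.** Vacher, Chehab and Korba [6] obtain, in fixed dimension, a cost polynomial in the curvature of the potential, hence in $\theta$. The bias and variance bounds of [10] are also polynomial in $\theta$.
- **Importance sampling.** Chatterjee and Diaconis [1] show that the sample size needed for general test functions is typically the exponential of a relative entropy. For $\pi_\theta$ and a fixed Gaussian proposal this is again of order $\theta^{d/m}$.

We show that for a unique minimizer with power growth, the true requirement of Zhang's sampler is a power of $\log\theta$, and we find the best and worst possible exponents. We know of no earlier bound for this sampler that is subpolynomial in $\theta$, and of no earlier lower bound.

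### 1.1. The Underlying Mechanism

This subsection is heuristic. At each time the sampler evaluates $U$ at $N$ *probes* around its current state. Measure the distance to $x_*$ in units of the remaining noise, and measure time by $s=-\log(1-t)$. The probes then fill a ball of radius $R=\sqrt{2\lambda\log N}$.

For most of the time up to $s=\frac2m\log\theta$, the target is so narrow that the drift points at the best probe. While the ball covers $x_*$, this is nearly the exact drift, although the importance weights have collapsed. The state then behaves like an Ornstein–Uhlenbeck process and forgets its earlier errors.

The ball first uncovers $x_*$ after a time of about $e^{R^2/2}=N^\lambda$. Beyond distance $2R$ the drift can no longer bring the state back, and getting there takes a time of at most about $e^{R^2}=N^{2\lambda}$. The sampler succeeds when its escape time exceeds $\log\theta$.

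### 1.2. The SDE and Its Monte Carlo Drift

Fix $d\ge1$ and $\varepsilon,\gamma,\lambda>0$. Put
$$\sigma_t=1-t,\qquad \ell_t=\varepsilon t+\gamma\sigma_t,\qquad k_t(x,z)=e^{-|x-tz|^2/(2\ell_t\sigma_t)}.$$
The other schedules $\sigma_t$ allowed in [12] are deterministic time changes of this one. The exact sampler is
$$dX_t=\frac{Z_t(X_t)-X_t}{\sigma_t}\,dt+\sqrt\varepsilon\,dW_t,\qquad Z_t(x)=\frac{\int z\,k_t(x,z)\,\pi_\theta(dz)}{\int k_t(x,z)\,\pi_\theta(dz)},\tag{1.2}$$
with $X_0\sim\mathcal N(0,\gamma I)$. By [12, Theorem 1.1], if $\pi_\theta$ has bounded support, then (1.2) has a unique solution and
$$\mu_t={\rm Law}\big(t\eta+\sqrt{\ell_t\sigma_t}\,G\big),\qquad 0\le t\le1,\tag{1.3}$$
where $\eta\sim\pi_\theta$ and $G\sim\mathcal N(0,I)$ are independent.

Let $\xi=(\xi_1,\dots,\xi_N)$ be independent standard Gaussian vectors, independent of $(X_0,W)$. The probes, weights and estimator of [12, Section 3] are
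$$z_i=x-\sqrt{\lambda\ell_t\sigma_t}\,\xi_i,\qquad H_i=k_t(x,z_i)\,e^{|\xi_i|^2/2-\theta U(z_i)},\qquad Z_t^N(x)=\frac{\sum_iH_iz_i}{\sum_iH_i}.\tag{1.4}$$
We set $Z_t^N(x)=x$ if all the weights vanish. Let $X^N$ solve (1.2) with $Z^N$ in place of $Z$, and let $\mu_t^N$ be the law of $X_t^N$.

The drift of $X^N$ is bounded by $\sqrt{\lambda\ell_t/\sigma_t}\max_i|\xi_i|$. Hence a unique strong solution exists [7], it extends continuously to $t=1$, and
$$\mathbb E|X_{t'}^N-X_t^N|\le C\sqrt{(1+\log N)\,\sigma_t},\qquad t\le t'\le1,\tag{1.5}$$
with $C$ independent of $U$ and $\theta$.

### 1.3. Main Results

Our first hypothesis combines those of [12, Theorems 2.11 and 3.2].

**(H1)** $U:\mathbb R^d\to[0,\infty]$ is Borel and $U(x)=\infty$ for $|x|>K$. For some $x_*$ and some $m,\delta_0,\kappa_0,\kappa_1,\kappa_2>0$,
$$\kappa_0|x-x_*|^m\le U(x)\le\kappa_1|x-x_*|^m\ \text{ if }|x-x_*|\le\delta_0,\qquad U(x)\ge\kappa_2\ \text{ otherwise}.$$
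We write $\rho=(\kappa_1/\kappa_0)^{1/m}\ge1$.

Discontinuities and any number of local minima are allowed. The second hypothesis is used only for upper bounds in total variation at $t=1$.

**(H2)** $U^{1/m}$ is Lipschitz on $\{|x-x_*|\le\delta_0\}$.

**Theorem 1.1.** *Assume (H1) and let $0<b<b_\rho:=2\lambda\rho/(2\rho-1)$. There are $c,C>0$ such that for all $\theta\ge1$ and $N\ge1$,*
$$\|\mu_t^N-\mu_t\|_{\rm TV}\le C\big(N^{-c}+N^{-b}\log\theta\big)\qquad\text{whenever }1-t\ge\theta^{-2/m}e^{-N^c}.\tag{1.6}$$
*If (H2) also holds, then*
$$\|\mu_1^N-\pi_\theta\|_{\rm TV}\le C\big(N^{-c}+N^{-b}\log\theta+e^{-c\theta}\big).\tag{1.7}$$

A power of $\log\theta$ is necessary for every such potential.

**Theorem 1.2.** *Assume (H1) and let $0<a<1/(2\lambda)$. Then*
$$\lim_{\theta\to\infty}\ \inf_{1\le N\le(\log\theta)^a}\|\mu_1^N-\pi_\theta\|_{\rm TV}=1.\tag{1.8}$$

Some potentials need almost twice this exponent.

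**Theorem 1.3.** *Let $m>0$, $\rho>1$ and $0<a<(1-1/\rho)^2/\lambda$. There is a radial potential, satisfying (H1) with these $m,\rho$ and also (H2), for which (1.8) holds.*

Define the required sample size by
$$N_*(\theta)=\min\{N:\|\mu_1^N-\pi_\theta\|_{\rm TV}\le1/4\}.$$

**Corollary 1.4.** *Under (H1) and (H2),*
$$\frac1{2\lambda}\le\liminf_{\theta\to\infty}\frac{\log N_*(\theta)}{\log\log\theta}\le\limsup_{\theta\to\infty}\frac{\log N_*(\theta)}{\log\log\theta}\le\frac1\lambda\Big(1-\frac1{2\rho}\Big).$$
*The supremum of either limit over all such $U$ is $1/\lambda$. If the minimum is isotropic, meaning that $U(x)/|x-x_*|^m$ converges as $x\to x_*$, then*
$$N_*(\theta)=(\log\theta)^{1/(2\lambda)+o(1)}.$$

*Proof.* The inequalities are Theorems 1.1 and 1.2. The supremum follows from Theorem 1.3 with $\rho\to\infty$. At an isotropic minimum, shrinking $\delta_0$ makes $\rho$ arbitrarily close to $1$. ∎

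Lemma 3.1 of [12] permits a time-dependent width, although Theorem 3.2 there uses a constant one. That choice is what causes the lower bounds.

**Theorem 1.5.** *Assume (H1) and (H2). There is an explicit function $\lambda_t\ge\lambda$, depending only on $\lambda,d,m,\theta,N$, such that the sampler with $\lambda_t$ in place of $\lambda$ in (1.4) satisfies*
$$\|\mu_1^N-\pi_\theta\|_{\rm TV}\le C(N^{-c}+e^{-c\theta}),\qquad\theta\ge1,\ N\ge1.$$

Finally, without uniqueness of the minimizer, the sample size $\theta^{d/m}$ demanded by (1.1) cannot be lowered in general.

**Theorem 1.6.** *Let $U(x)=|x|^m$ for $|x|\le1$, let $U(x)=|x-De_1|^m$ for $|x-De_1|\le1$, and let $U=\infty$ elsewhere. If $D$ is large enough in terms of $d,m,\varepsilon,\gamma,\lambda$, then the sampler (1.4) satisfies*
$$\|\mu_t^N-\mu_t\|_{\rm TV}\ge\tfrac13\qquad\text{for all }\theta\ge1,\quad N\le\theta^{d/m},\quad t\in[\tfrac12,1].$$

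Several tools are borrowed. The Girsanov–Pinsker comparison is the one used in [12], and the truncation of importance weights comes from [1]. The limiting shape of a Gaussian sample is classical [2]. The bound on a self-normalized estimator by $\max_i|\xi_i|$ is used in [6]. The exit-time estimates are of Freidlin–Wentzell type [3]; we prove the ones we need, since our drift may be discontinuous.

### 1.4. Outline and Notation

Section 2 studies the Monte Carlo drift. Section 3 proves Theorems 1.1 and 1.5, and Section 4 proves Theorem 1.2. Section 5 contains the examples, including Theorems 1.3 and 1.6.

- We write $n=\log N$, $R=\sqrt{2\lambda n}$ and $\alpha=1/(8d)$.
- $B(x,r)$ is a closed ball, $\hat y=y/|y|$ and $\hat0=e_1$.
- $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$.
- Constants $c,C>0$, and the meaning of "$N$ large", may depend on all fixed parameters. They never depend on $N$, $\theta$ or time. Upper bounds need only be proved for large $N$.
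- The *Girsanov–Pinsker inequality* concerns two diffusions with unit noise, the same initial law, and Borel drifts of linear growth. It bounds the total variation between their path laws by $\frac12(\mathbb E\int|\text{difference of drifts}|^2)^{1/2}$, with the expectation taken along either one. It also applies to stopped paths.

## 2. The Monte Carlo drift in self-similar coordinates

We assume (H1) throughout Sections 2–4. Set
$$s=-\log\sigma_t,\qquad h_s=\sqrt\varepsilon\,e^{-s/2},\qquad\nu_s=\ell_t/\varepsilon=1+(\gamma/\varepsilon-1)e^{-s},$$
$$Y_s=\frac{X_t-x_*}{h_s},\qquad\zeta_s(y)=\frac{Z_t(x_*+h_sy)-x_*}{h_s}.$$
Define $Y^N$ and $\zeta^N$ in the same way. Since $dt=\sigma_t\,ds$, there is a Brownian motion $\widehat W$ with
$$dY_s^N=\big(\zeta_s^N(Y_s^N)-\tfrac12Y_s^N\big)ds+d\widehat W_s,\tag{2.1}$$
and $Y$ solves the same equation with $\zeta$.

In these coordinates the probes are $u_i=y-\sqrt{\lambda\nu_s}\,\xi_i$. With $\omega_s(u)=U(x_*+h_su)^{1/m}/h_s$, their weights are
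$$H_i=\exp\big(\Lambda_i-\theta h_s^m\omega_s(u_i)^m\big),\qquad\Lambda_i=\tfrac12|\xi_i|^2-\tfrac12\big|\sqrt\lambda\,\xi_i+\sqrt{\sigma_t/\ell_t}\,z_i\big|^2.\tag{2.2}$$
If $H_i>0$, then $|z_i|\le K$, and so $|\Lambda_i|\le C(1+|\xi_i|^2)$.

By (H1), $U(x)\ge c|x-x_*|^m$ everywhere and $\int e^{-\theta U}\ge c\theta^{-d/m}$. Hence
$$\omega_s(u)\ge c|u|,\qquad f_\theta(x)\le C\theta^{d/m}e^{-c\theta|x-x_*|^m}.\tag{2.3}$$
At time $s$ the rescaled target has width of order $r_s=\theta^{-1/m}e^{s/2}$, and $\theta h_s^m=\varepsilon^{m/2}r_s^{-m}$. Put
$$s_*=\tfrac2m\log\theta-2\alpha n,\qquad\text{so that}\quad s\le s_*\iff r_s\le N^{-\alpha}.$$

For fixed $s$, (1.3) lets us realize $Y_s$ as
$$Y=V+\sqrt{\nu_s}\,G-\varepsilon^{-1/2}e^{-s/2}\eta,\qquad V=(\eta-x_*)/h_s.\tag{2.4}$$
Then $\zeta_s(Y)=\mathbb E[V\mid Y]$. By (2.3), $V$ has a density $p\le Cr_s^{-d}$, and $\mathbb E|V|^2\le Cr_s^2$. Since $|\eta|\le K$, it follows that for each fixed $c'>0$,
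$$\mathbb P(|Y_s|>c'R)\le CN^{-c}\qquad(0\le s\le s_*),\tag{2.5}$$
$$\|{\rm Law}(Y_s)-\mathcal N(0,I)\|_{\rm TV}\le CN^{-\alpha}\qquad(n\le s\le s_*).\tag{2.6}$$

Given $\delta>0$, call a probe $u_i$ *competitive* if
$$\omega_s(u_i)\le(1+\delta)\min_j\omega_s(u_j)+N^{-\alpha/2}.$$

**Lemma 2.1.** *Let $0<\delta\le1/8$ and let $N$ be large. There is an event $\Omega_\delta$, determined by $\xi$, with $\mathbb P(\Omega_\delta^c)\le CN^{-c}$. On it $\max_i|\xi_i|\le2\sqrt n$, and the following hold for all $\theta\ge1$.*

*(a) If $s\ge n$, the set of probes is within Hausdorff distance $\delta R$ of $B(y,R)$. In particular $|\zeta_s^N(y)-y|\le(1+\delta)R$.*

*(b) If $s\le s_*$ and some weight is positive, then $\zeta_s^N(y)$ is within $1/N$ of the convex hull of the competitive probes.*

*(c) If $s\le s_*$ and $|y|\le\sqrt{\lambda\nu_sn}$, then $|\zeta_s^N(y)|\le CN^{-\alpha/2}$. For $s\ge n$ this range includes $|y|\le R/2$.*

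*(d) If $n\le s\le s_*$, then*
$$|\zeta_s^N(y)|\le\rho(|y|-R)_++5\rho\delta R\qquad(|y|\le3R),\tag{2.7}$$
$$\langle\zeta_s^N(y),\hat y\rangle\ge(|y|-R)_+-5\rho\delta R\qquad(y\in\mathbb R^d).\tag{2.8}$$

*Proof.* Let $\Omega_\delta$ be the event that:

1. $\max_i|\xi_i|\le(1+\delta/2)\sqrt{2n}$;
2. every point of $B(0,\sqrt{2n})$ is within $\frac\delta2\sqrt{2n}$ of some $\xi_i$;
3. every point of $B(0,\sqrt n)$ is within $N^{-\alpha}$ of some $\xi_i$.

Condition 1 fails with probability at most $Cn^{d/2}N^{1-(1+\delta/2)^2}$.

For condition 2, cover $B(0,1)$ by finitely many balls of radius $\delta/4$ centered in it. Each contains a closed ball lying in the open unit ball. Its dilate by $\sqrt{2n}$ therefore has Gaussian mass at least $cN^{-1+c}$, and contains no $\xi_i$ with probability at most $\exp(-cN^c)$.

For condition 3, cover $B(0,\sqrt n)$ by $Cn^{d/2}N^{1/8}$ balls of radius $N^{-\alpha}/2$ centered in it. Each has Gaussian mass at least $cN^{-5/8}$. A union bound completes the estimate of $\mathbb P(\Omega_\delta^c)$.

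(a) This follows from conditions 1 and 2, since $\nu_s=1+O(1/N)$.

(b) Let $u_j$ minimize $\omega_s$. If $u_i$ is not competitive and $H_i>0$, then
$$\omega_s(u_i)^m-\omega_s(u_j)^m\ge\big(1-(1+\delta)^{-m}\big)N^{-\alpha m/2}.$$
Since $\theta h_s^m\ge cN^{\alpha m}$, (2.2) gives
$$H_i/H_j\le\exp(Cn-cN^{\alpha m/2})\le N^{-3}.$$
So these probes carry a fraction at most $N^{-2}$ of the weight. The set of probes has diameter at most $C\sqrt n$, and (b) follows.

(c) By condition 3, some probe has $|u_j|\le CN^{-\alpha}$. Then $\omega_s(u_j)\le CN^{-\alpha}$ by (H1). By (2.3), every competitive probe has norm at most $CN^{-\alpha/2}$. Apply (b).

(d) If $|y|\le3R$, every probe has $h_s|u_i|\le\delta_0$, so
$$\kappa_0^{1/m}|u_i|\le\omega_s(u_i)\le\kappa_1^{1/m}|u_i|.$$
By (a), some probe has norm at most $(|y|-R)_++\delta R$. Every competitive probe therefore has norm at most
$$\rho(1+\delta)\big((|y|-R)_++\delta R\big)+o(1),$$
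and (b) gives (2.7). For (2.8), use (2.7) when $|y|\le R$ and (a) otherwise. ∎

The next estimate is uniform in both time and temperature.

**Lemma 2.2.** *There is $c_0>0$ such that for all $s\ge0$, $\theta\ge1$ and $N\ge1$,*
$$\mathbb E|\zeta_s^N(Y_s)-\zeta_s(Y_s)|^2\le CN^{-c_0}.$$

*Proof.* Use (2.4), with $(\eta,G)$ independent of $\xi$, and put $\mathcal E=|\zeta_s^N(Y)-\zeta_s(Y)|$. We have $|\zeta_s^N(Y)-Y|\le C\max_i|\xi_i|$ and $|V-Y|\le C(1+|G|)$. Hence $\mathbb E\,\mathcal E^4\le C(1+n)^2$. By Cauchy–Schwarz it suffices to prove, for some $c>0$, that
$$\mathbb P(\mathcal E>N^{-c})\le CN^{-c}.\tag{2.9}$$
If $s\le s_*$, this follows from (2.5), Lemma 2.1(c) and $\mathbb E|\zeta_s(Y)|^2\le CN^{-2\alpha}$.

Suppose that $s>s_*$. Let $\phi$ be the density of $Y$, and let $\phi(\cdot\mid v)\le C$ be its conditional density given $V=v$. Let $q_y$ be the density of $\mathcal N(y,\lambda\nu_sI)$, which is the law of a probe. The weight $H_i$ is proportional to $w_y(u_i)$, where
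$$w_y(v)=\frac{p(v)\,\phi(y\mid v)}{\phi(y)\,q_y(v)}.$$

By (2.4), $1/q_Y(V)\le Ce^{|G|^2/\lambda}$. This is at most $N^{1/8}$ outside an event of probability $CN^{-c}$. Also $\mathbb E|Y|^2\le C(1+r_s)^2$. Splitting according to whether $|Y|>A(1+r_s)$, we get
$$\mathbb P\big(\phi(Y)\le N^{-1/8}(1+r_s)^{-d}\big)\le CA^{-2}+CA^dN^{-1/8}.$$
Take $A=N^{1/(16d)}$. Outside an event of probability $CN^{-c}$ we then have
$$w_Y(V)\le C(1+r_s^{-1})^dN^{1/4}\le CN^{3/8}\le\sqrt N.$$

For a function $g(y,v)$ put $I(g)=N^{-1}\sum_iw_Y(u_i)g(Y,u_i)$. Split each summand according to whether $w_Y(u_i)\le\sqrt N$. Bound the first part by its conditional variance and the second by its first moment. This gives
$$\mathbb E\big|I(g)-\mathbb E[g(Y,V)\mid Y]\big|\le\|g(Y,V)\|_{L^2}\Big(N^{-1/4}+2\,\mathbb P\big(w_Y(V)>\sqrt N\big)^{1/2}\Big).$$
Apply this to $g=1$ and to $g_1(y,v)=v-\zeta_s(y)$. The latter has conditional mean zero, and $\|g_1(Y,V)\|_{L^2}\le\|V-Y\|_{L^2}\le C$. Since $\mathcal E=|I(g_1)|/I(1)$ whenever $I(1)>0$, Markov's inequality gives (2.9). ∎

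## 3. Upper bounds on the sample size

Define
$$\Delta(s)=\mathbb E\,\big\|{\rm Law}(Y_s^N\mid\xi)-{\rm Law}(Y_s)\big\|_{\rm TV}.$$
Then $\Delta(0)=0$ and $\|\mu_t^N-\mu_t\|_{\rm TV}\le\Delta(s)$.

Given $\xi$, the process $Y^N$ is Markov. Restart it at time $s$ from the law of $Y_s$, and apply Lemma 2.2 and the Girsanov–Pinsker inequality. This gives
$$\Delta(s')\le\Delta(s)+C\sqrt{(s'-s)N^{-c_0}},\qquad s\le s'.\tag{3.1}$$
This estimate handles short intervals. The next two lemmas handle the long interval $[n,s_*]$.

### 3.1. Confinement and loss of memory

**Lemma 3.1.** *If $0<b<b_\rho$ and $n\le s\le s_*$, then*
$$\mathbb P(|Y_s^N|>R/4)\le C(N^{-c}+sN^{-b}).$$

*Proof.* Let $\psi(x)=x^2/2-\rho(x-1)_+^2$. It increases on $[0,\bar x]$, where $\bar x=2\rho/(2\rho-1)\le2$, and $2\lambda\psi(\bar x)=b_\rho$. Choose $x_1\in(1,\bar x)$, $\vartheta\in(\frac12,1)$ and $x_0\in(0,\frac1{10})$ with
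$$x_0\le\psi'(x_1),\qquad2\lambda\vartheta\psi(x_1)-\lambda x_0^2>b.$$
Define $\delta$ by $5\rho\delta=(1-\vartheta)x_0/4$, and fix $\xi\in\Omega_\delta$.

Let $F(y)=\exp(\vartheta R^2\psi(|y|/R))$, and let $\mathcal L_s$ be the generator of (2.1). Write $\psi'$ for $\psi'(|y|/R)$. By (2.7), the radial drift is at most $R(5\rho\delta-\psi'/2)$. The Laplacian of $R^2\psi(|y|/R)$ is at most $d$, because $(|y|-R)_+^2$ is convex. Hence, almost everywhere on $B(0,x_1R)$,
$$\frac{\mathcal L_sF}{F}\le\frac{\vartheta(1-\vartheta)}4\,R^2\,\psi'\,(x_0-2\psi')+\frac d2 .$$

For $x_0\le|y|/R\le x_1$ we have $\psi'\ge x_0$, so the right side is at most $-1$ for large $N$. For $|y|\le x_0R$ we have $F\le N^{\lambda x_0^2}$. Thus
$$\mathcal L_sF\le-F+M\quad\text{on }B(0,x_1R),\qquad M=CnN^{\lambda x_0^2}.$$

Start from a point of $B(0,x_0R)$ at time $n$, and let $T$ be the hitting time of $\{|y|=x_1R\}$. The gradient of $F$ is locally Lipschitz, so Itô's formula applies [5, Section 2.10]. Applying it to $F$ and to $e^sF$ gives
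$$\mathbb EF(Y_{s\wedge T}^N)\le M(1+s),\qquad\mathbb E[F(Y_s^N);\,T>s]\le2M.$$
By Markov's inequality, the probability that $|Y_s^N|>R/4$ is at most
$$M(1+s)N^{-2\lambda\vartheta\psi(x_1)}+2MN^{-\lambda\vartheta/16}\le C(sN^{-b}+N^{-c}).$$
It remains to add $\mathbb P(\Omega_\delta^c)$ and $\mathbb P(|Y_n^N|>x_0R)$. The latter is at most $CN^{-c}$ by (2.5) and (3.1). ∎

We use a standard Gaussian estimate. If $dO=-\frac12O\,ds+d\widehat W$ and $O$ starts at $0$, then on every time interval $J$ of length at most one,
$$\mathbb P\big(\sup\nolimits_J|O|>x\big)\le Ce^{-cx^2}.\tag{3.2}$$

**Lemma 3.2.** *If $2n\le s\le s_*$, then $\Delta(s)\le\mathbb P(|Y_{s-n}^N|>R/4)+CN^{-c}$.*

*Proof.* Fix $\xi\in\Omega_{1/8}$. Start $Y^N$ and the Ornstein–Uhlenbeck process $O$ from the same $y\in B(0,R/4)$ at time $s-n$. By (3.2), $O$ leaves $B(0,R/2)$ before time $s$ with probability at most $CnN^{-c}$.

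Inside that ball the two drifts differ by at most $CN^{-\alpha/2}$, by Lemma 2.1(c). The Girsanov–Pinsker inequality for the stopped paths shows that the laws at time $s$ are within $CN^{-c}$.

Finally, $O_s\sim\mathcal N(N^{-1/2}y,(1-N^{-1})I)$ is within $CN^{-c}$ of $\mathcal N(0,I)$. So is $Y_s$, by (2.6). ∎

### 3.2. Proof of Theorem 1.1

Let $c_1=c_0/2$ and $s\le\frac2m\log\theta+N^{c_1}$. If $\min(s,s_*)<2n$, then $s\le3n+N^{c_1}$, and we apply (3.1) from time $0$. Otherwise we apply Lemmas 3.1 and 3.2 to bound $\Delta(\min(s,s_*))$, and then (3.1) over a remaining interval of length at most $n+N^{c_1}$. In both cases
$$\Delta(s)\le C(N^{-c}+N^{-b}\log\theta).\tag{3.3}$$
This proves (1.6).

Now assume (H2). Define $t_0$ by $\sigma_{t_0}=\theta^{-2/m}e^{-N^{c_1}}$. Put $\varrho=\min\{\delta_0,(N/\theta)^{1/m}\}$ and $m'=\min(m,1)$. By (2.3) and the definition of $\varrho$,
$$\pi_\theta(|x-x_*|>\varrho/4)\le C(e^{-c\theta}+e^{-cN}),\qquad\sqrt{\sigma_{t_0}}\le C\varrho\,e^{-N^{c_1}/2}.\tag{3.4}$$
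On $B(x_*,\varrho)$, the function $(\theta U)^{1/m}$ is bounded by $CN^{1/m}$ and has Lipschitz constant $C\theta^{1/m}$. Therefore, on this ball,
$$|\theta U(z)-\theta U(z')|\le CN\big(\theta^{1/m}|z-z'|\big)^{m'}.\tag{3.5}$$

Fix $\xi\in\Omega_{1/8}$. For $t\ge t_0$ and $x\in B(x_*,\varrho/2)$, all probes lie in $B(x_*,\varrho)$. By (2.2) and (3.5),
$$\log H_i=\tfrac{1-\lambda}2|\xi_i|^2-\theta U(x)+O\big(N^2(\theta^{2/m}\sigma_t)^{m'/2}\big).$$
Let $\bar\xi$ be the average of the $\xi_i$ with weights $e^{(1-\lambda)|\xi_i|^2/2}$. On $B(x_*,\varrho/2)$ the drift of $X^N$ differs from $-\sqrt{\lambda\ell_t/\sigma_t}\,\bar\xi$ by at most
$$CN^3\sigma_t^{-1/2}(\theta^{2/m}\sigma_t)^{m'/2}.$$
The square of this bound has integral at most $CN^6e^{-m'N^{c_1}}$ over $[t_0,1]$.

Consider the process
$$\widetilde X_t=t_0\eta+\sqrt{\ell_{t_0}\sigma_{t_0}}\,G-\bar\xi\int_{t_0}^t\sqrt{\lambda\ell_r/\sigma_r}\,dr+\sqrt\varepsilon\,(W_t-W_{t_0}),$$
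with $\eta,G,W$ independent. It has law $\mu_{t_0}$ at time $t_0$. By (3.4), it stays in $B(x_*,\varrho/2)$ outside an event of probability $C(N^{-1}+e^{-c\theta})$. The Girsanov–Pinsker inequality for stopped paths gives
$$\|{\rm Law}(X_1^N\mid\xi)-{\rm Law}(\widetilde X_1\mid\xi)\|_{\rm TV}\le\|{\rm Law}(X_{t_0}^N\mid\xi)-\mu_{t_0}\|_{\rm TV}+C(N^{-1}+e^{-c\theta}).$$

Write $\widetilde X_1=t_0\eta+v$. The vector $v$ is independent of $\eta$, and $|v|\le N\sqrt{\sigma_{t_0}}$ outside an event of probability $C/N$. For such $v$, (3.5) gives
$$t_0^{-d}f_\theta\big((x-v)/t_0\big)\ge(1-N^{-1})f_\theta(x),\qquad x\in B(x_*,\varrho/2).$$
So the law of $\widetilde X_1$ is within $C(N^{-1}+e^{-c\theta})$ of $\pi_\theta$. Averaging over $\xi$ and using (3.3) proves (1.7). ∎

**Remark 3.3.** The output is accurate under (H1) alone, in a slightly weaker sense. By (1.3), (1.5), (1.6) and Markov's inequality, $X_1^N$ can be coupled with $\eta\sim\pi_\theta$ so that
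$$|X_1^N-\eta|\le\theta^{-1/m}e^{-N^c/4}$$
outside an event of probability $C(N^{-c}+N^{-b}\log\theta)$.

### 3.3. Proof of Theorem 1.5

If $s_*\le2n$, keep the width constant. The first case of the preceding proof gives (3.3) without the term $N^{-b}\log\theta$. Otherwise take
$$\lambda_t=\lambda\chi_s^2,\qquad\chi_s=1+\tfrac14\,{\rm dist}\big(s,\ \mathbb R\setminus[n,s_*-n]\big).$$
The drift is unchanged outside $[n,s_*-n]$. By Lemma 3.2 at $s=s_*$ and the rest of Section 3.2, it suffices to show that $\mathbb P(|Y_{s_*-n}^N|>R/4)\le CN^{-c}$.

Work on $\Omega_{1/8}$, with $s\in[n,s_*-n]$. Probes with positive weight now have $|\Lambda_i|\le C\chi_s^2n$. Since $s_*-s\ge4(\chi_s-1)$, we also have $\theta h_s^m\ge c\chi_s^2N^{\alpha m}$. So the proof of Lemma 2.1(b) applies, with distance $\chi_s/N$.

If $|y|\le\chi_sR/2$, some probe has norm at most $C\chi_sN^{-\alpha}$. Since $h_s\chi_s\le C$, the proof of Lemma 2.1(c) gives $|\zeta_s^N(y)|\le C\chi_sN^{-\alpha/2}$.

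Note that $\chi_{s'}\le\chi_se^{|s-s'|/4}$. Until $|Y_s^N|$ reaches $\chi_sR/2$, variation of constants in (2.1) therefore gives
$$|Y_s^N|\le|Y_n^N|+C\chi_sN^{-\alpha/2}+|O_s|,$$
where $O$ starts at $0$ at time $n$. By (3.2), the probability that $|O_s|>\chi_sR/16$ somewhere on $[n,s_*-n]$ is at most
$$C\sum_{k\ge0}e^{-c(1+k)^2R^2}\le CN^{-c}.$$
Also $\mathbb P(|Y_n^N|>R/16)\le CN^{-c}$, by (2.5) and (3.1). Outside these events, $|Y_s^N|\le\chi_sR/4$ on the whole interval. At its right endpoint $\chi_s=1$. ∎

## 4. Lower bounds by escape from the minimizer

The width is constant from now on.

**Lemma 4.1.** *Fix $\xi$, times $s'<s''$, a level $L>0$ and $\Psi\in C^1[0,L]$. Suppose that*
$$\langle\zeta_s^N(y)-\tfrac12y,\hat y\rangle\ge-\tfrac12\Psi'(|y|)\qquad(s'\le s\le s'',\ |y|\le L).$$
*Then the probability that $|Y^N|<L$ throughout $[s',s'']$ is at most*
$$\frac{L^2}{s''-s'}\exp\Big(\max_{0\le r'\le r\le L}\big(\Psi(r)-\Psi(r')\big)\Big).$$

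*Proof.* Let $g(x)=2\int_0^x\int_0^re^{\Psi(r)-\Psi(r')}dr'\,dr$. Then $g'\ge0$, $g'(0)=0$ and $g''=2+\Psi'g'$. Hence $g(|y|)$ is $C^2$ and $\mathcal L_sg(|\cdot|)\ge1$ on $B(0,L)$. By Itô's formula, the expected time from $s'$ until the exit or $s''$, whichever comes first, is at most $g(L)$. Apply Markov's inequality. ∎

We next show that an escape is final. In the original coordinates,
$$dX^N=h_s\big(\zeta_s^N(Y_s^N)-Y_s^N\big)ds+h_s\,d\widehat W_s.$$
Let $T$ be a stopping time, and suppose that $|\zeta_s^N(y)-y|\le M$ for all $s\ge T$ and all $y$. Integrating over $[T,\infty)$ gives, on $\{T<\infty\}$,
$$\big|\,|X_1^N-x_*|-h_T|Y_T^N|\,\big|\le h_T(2M+|G|),\tag{4.1}$$
where $G$ is standard Gaussian and independent of the past at time $T$.

For $b>0$, consider the following property.

**(E$_b$)** As $N\to\infty$, uniformly over all $\theta$ with $s_*\ge N^b$,
$$\mathbb P\big(|Y_s^N|<3R\text{ for all }s\in[n,N^b]\big)\to0 .$$

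**Lemma 4.2.** *If (E$_b$) holds, then $\mathbb P(|X_1^N-x_*|\le e^{-N^b})\to0$ in the same regime. Moreover, (1.8) holds for every $0<a<1/b$.*

*Proof.* Let $T$ be the first time $s\ge n$ with $|Y_s^N|\ge3R$. On $\Omega_{1/8}$, (4.1) holds with $M=9R/8$. If $T\le N^b$ and $|G|\le R/4$, it gives
$$|X_1^N-x_*|\ge h_TR/2>e^{-N^b}.$$
This proves the first claim.

Let $E_\theta=B(x_*,\theta^{-1/(2m)})$. By (2.3), $\pi_\theta(E_\theta)\to1$. It remains to show that $\mu_1^N(E_\theta)\to0$ along any sequence with $\theta\to\infty$ and $N\le(\log\theta)^a$. After passing to a subsequence, either $N\to\infty$ or $N$ is constant.

In the first case $N^b+n=o(\log\theta)$. Eventually $s_*\ge N^b$ and $\theta^{-1/(2m)}\le e^{-N^b}$, so the first claim applies.

In the second case fix $\xi$. Then $|\zeta_s^N(y)-y|\le M:=C\max_i|\xi_i|$ for all $s,y,\theta$. Apply Lemma 4.1 with $\Psi(r)=2Mr$. For any fixed $L$, the process reaches $\{|y|\ge L\}$ before time $\sqrt{\log\theta}$ with probability tending to one. By (4.1),
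$$\limsup_{\theta\to\infty}\mathbb P(X_1^N\in E_\theta\mid\xi)\le\mathbb P(|G|\ge L-2M-1\mid\xi).$$
Let $L\to\infty$, and then use dominated convergence in $\xi$. ∎

*Proof of Theorem 1.2.* By Lemma 4.2, it suffices to prove (E$_b$) for each $b>2\lambda$. Choose $\delta\le1/8$ with $2\lambda(1+30\rho\delta)<b$. On $\Omega_\delta$, (2.8) gives the hypothesis of Lemma 4.1 on $[n,N^b]$, with $L=3R$ and
$$\Psi(r)=\tfrac12r^2-(r-R)_+^2+10\rho\delta Rr.$$
The function $\frac12r^2-(r-R)_+^2$ increases from $0$ to $R^2$ on $[0,2R]$ and then decreases. So the probability in (E$_b$) is at most
$$\mathbb P(\Omega_\delta^c)+\frac{9R^2N^{2\lambda(1+30\rho\delta)}}{N^b-n},$$
which tends to zero. ∎

The same estimates describe the sampler as an optimizer at very low temperature.

**Corollary 4.3.** *Assume (H1), and let $0<b<b_\rho$ and $b'>2\lambda$. As $N\to\infty$, uniformly over $\log\theta\ge N^{3\lambda}$,*
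$$\mathbb P\big(e^{-N^{b'}}\le|X_1^N-x_*|\le e^{-N^b}\big)\to1.$$
*At an isotropic minimum, the error is therefore $\exp(-N^{2\lambda+o(1)})$ in probability.*

*Proof.* We may assume $b'<3\lambda$. The lower bound is then (E$_{b'}$) and Lemma 4.2. For the upper bound, apply Lemma 3.1 at $s=3N^b$, with an exponent in $(b,b_\rho)$. Then use (4.1) with $T=3N^b$ and $M=9R/8$. ∎

## 5. Examples

### 5.1. Benchmark functions

Restrict the following test functions of [12] to a compact box whose interior contains the minimizer.

- The **Sphere** and **Rastrigin** functions are asymptotic at the origin to $|x|^2$ and $(1+20\pi^2)|x|^2$. The **Ackley** function is asymptotic to $4|x|/\sqrt d$. All three satisfy (H1) and (H2), and so $N_*(\theta)=(\log\theta)^{1/(2\lambda)+o(1)}$. For $\lambda=9$ the exponent is $1/18$ in every fixed dimension.
- The **Griewank** and **Rosenbrock** functions have a unique global minimizer with positive definite Hessian. They satisfy (H1) and (H2) with $m=2$, and so the two limits in Corollary 1.4 lie in $[\frac1{2\lambda},\frac1\lambda)$.

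### 5.2. Concentric wells: proof of Theorem 1.3

We place thin spherical wells at geometrically spaced distances from the minimizer. Once the probes miss the minimizer by a small margin, one of these wells pulls the process away.

*Step 1: the potential.* Choose $A_0>\rho/(\rho-1)$ and $b$ with $\lambda A_0^2<b<1/a$. For $0\le v\le3$ put
$$A(v)=A_0e^{v/2},\qquad\varphi(v)=\sqrt{A(v)^2-v}.$$
Then $\varphi(3)>4$. Also $\varphi>A-1$, because $v\le2(A-1)$. Finally, $\varphi>1+A/\rho$. This last inequality holds at $v=0$, and since $1+A/\rho<A$,
$$\frac d{dv}\big(\varphi^2-(1+A/\rho)^2\big)=A^2-1-(1+A/\rho)\frac A\rho\ge A^2\Big(1-\frac1\rho\Big)-1>0.$$
By compactness there is $\tau\in(0,\frac14)$ such that, on $[0,3]$,
$$\varphi-\tau\ge(1+2\tau)A-1,\qquad\varphi-\tau\ge1+\tau+(1+3\tau)A/\rho.\tag{5.1}$$

Choose a smooth $Q:(0,\infty)\to[1/\rho,1]$ with
$$Q(2\rho r)=Q(r),\qquad Q=1\text{ on }[1/\rho,1],\qquad Q=1/\rho\text{ on }[1+\tau,1+3\tau].$$
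Set $U(x)=(|x|Q(|x|))^m$ for $0<|x|\le1$, with $U(0)=0$ and $U=\infty$ elsewhere. Then (H1) holds with $\kappa_0=\rho^{-m}$ and $\kappa_1=1$. Since $rQ'(r)$ is bounded, (H2) holds too. By Lemma 4.2, it suffices to prove (E$_b$).

Choose $\delta\le\tau/24$ and $b'$ with $\lambda(A_0+10\rho\delta)^2<b'<b$. Fix $\xi\in\Omega_\delta$. Define $s_j$ by $A_0Rh_{s_j}=(2\rho)^{-j}$, so that consecutive times differ by $2\log(2\rho)$. Consider a window $[s_j-n,s_j+3]\subset[n,N^b]$.

*Step 2: reaching radius $A_0R$.* Let $\beta=\int\langle\hat Y^N,d\widehat W\rangle$, which is a real Brownian motion. By (2.8) and the Itô–Tanaka formula,
$$d|Y_s^N|\ge\big(-\tfrac12|Y_s^N|-5\rho\delta R\big)ds+d\beta_s.$$
Hence
$$|Y_{s_j}^N|\ge\int_{s_j-n}^{s_j}e^{-(s_j-s)/2}d\beta_s-10\rho\delta R.$$
The integral has law $\mathcal N(0,1-1/N)$ and is independent of the past at time $s_j-n$. Given that past, $|Y_{s_j}^N|\ge A_0R$ with probability at least $N^{-b'}$, for large $N$.

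*Step 3: the well is preferred.* Let $s=s_j+v$ with $0\le v\le3$, and suppose that
$$\varphi(v)-\tau\le|y|/R\le3.\tag{5.2}$$
All probes then lie in the domain of $U$, and $\omega_s(u_i)=|u_i|\,Q(|u_i|/(AR))$, where $A=A(v)$. We claim that every competitive probe has $|u_i|\ge AR$.

If $|y|/R\ge1+(1+2\tau)A$, this holds for all probes, by Lemma 2.1(a). Otherwise the point $(1+2\tau)AR\,\hat y$ lies in $B(y,R)$, by the first inequality in (5.1). Some probe $u_k$ lies within $\delta R$ of it, and so
$$\omega_s(u_k)\le\bar\omega:=(1+3\tau)AR/\rho\le2R.$$
Here the last inequality follows from (5.1) and (5.2). By the second inequality in (5.1), every probe satisfies
$$|u_i|\ge|y|-(1+\delta)R\ge\bar\omega+(\tau-\delta)R>AR/\rho.$$
If also $|u_i|<AR$, then $\omega_s(u_i)=|u_i|>(1+\delta)\bar\omega+1$. Such a probe is not competitive, which proves the claim.

Now use $2\langle u_i,y\rangle=|y|^2+|u_i|^2-|u_i-y|^2$ and Lemma 2.1(a),(b). Under (5.2) they give
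$$2\langle\zeta_s^N(y),y\rangle\ge|y|^2+(A^2-1-4\delta)R^2.\tag{5.3}$$

*Step 4: reaching radius $3R$.* Suppose that $A_0R\le|Y_{s_j}^N|<3R$, and stop the process when it reaches the boundary of the region (5.2). Since $(\varphi^2)'=A^2-1$, Itô's formula and (5.3) give, up to that time,
$$|Y_{s_j+v}^N|^2/R^2\ge\varphi(v)^2-12\delta+\mathcal M_v.$$
Here $\mathcal M$ is a martingale with quadratic variation at most $108/R^2$.

For large $N$, Doob's inequality gives $\sup|\mathcal M|<\tau/2$ with conditional probability at least $1/2$. On that event the right side exceeds $\varphi^2-\tau\ge(\varphi-\tau)^2$, so the process cannot exit through the lower boundary. Since $\varphi(3)-\tau>3$, it reaches radius $3R$ by time $s_j+3$.

Thus each window produces an escape with conditional probability at least $N^{-b'}/2$. There are at least $cN^b/n$ disjoint windows. The probability in (E$_b$) is at most
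$$\mathbb P(\Omega_\delta^c)+\exp(-cN^{b-b'}/n),$$
which tends to zero. ∎

### 5.3. Two global minimizers: proof of Theorem 1.6

Constants in this proof do not depend on $D$. By (1.3), $\mu_t(|x|\ge D/4)\ge\frac12-o(1)$ as $D\to\infty$, uniformly in $t\ge\frac12$ and $\theta\ge1$. It suffices to show that
$$\mathbb P(|X_t^N|\ge D/4)\to0\qquad\text{uniformly in }t\in[0,1],\ \theta\ge1,\ N\le\theta^{d/m}.\tag{5.4}$$
If $n\le D$, this follows from (1.5). Assume $n>D$.

Let $X^0,Z^0,Z^{N,0}$ refer to the single-well potential, equal to $|x|^m$ on $B(0,1)$ and $\infty$ elsewhere. It satisfies (H1). For the double well, let $\Pi_t(x)$ be the fraction of the weight carried by probes in $B(De_1,1)$, with $\Pi_t(x)=0$ if all weights vanish. Then
$$|Z_t^N(x)-Z_t^{N,0}(x)|\le(D+2+|x|)\,\Pi_t(x).$$
Put $J=D^2/\sigma_t$. We claim that, for large $D$,
$$\mathbb E\,\Pi_t(X_t^0)\le Ce^{-cJ}.\tag{5.5}$$

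Let $q$ be the density of a probe drawn around $x$. There are $c_2>0$ and a small $\tau\in(0,\frac14)$ such that, for $|x|\le\tau D$ and large $D$,
$$q\le Ce^{-3c_2J}\ \text{ on }B(De_1,1),\qquad q\ge ce^{-c_2J}\ \text{ on }B(0,1).$$
Indeed, the distances from $x$ to points of these balls are at least $D/2$ and at most $2\tau D$, respectively. By (1.3), $\mathbb P(|X_t^0|>\tau D)\le Ce^{-cJ}$. So fix $|x|\le\tau D$, and put $\varrho=(e^{2c_2J}/N)^{1/d}$.

If $\varrho>1$, a union bound gives $\mathbb E\Pi_t(x)\le CNe^{-3c_2J}\le Ce^{-c_2J}$.

If $\varrho\le1$, some probe lies in $B(0,\varrho)$, except with probability at most $\exp(-ce^{c_2J})$. Probes in either well have $|\Lambda_i|\le CJ$. When $B(0,\varrho)$ contains a probe, a probe at $De_1+v$ therefore carries a fraction of the weight at most
$$\min\{1,\exp(CJ+\theta\varrho^m-\theta|v|^m)\}.$$
The integral of this function over $v$ is at most $C(\varrho^d+(J/\theta)^{d/m})$. Summing over the probes and using $N\le\theta^{d/m}$, we obtain
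$$\mathbb E\Pi_t(x)\le\exp(-ce^{c_2J})+Ce^{-3c_2J}\big(e^{2c_2J}+J^{d/m}\big).$$
This proves (5.5).

Now compare $X^N$ with $X^0$ on $[0,1-1/N]$. Apply the Girsanov–Pinsker inequality, using Lemma 2.2 for $Z^{N,0}-Z^0$, and Cauchy–Schwarz with (5.5) for $Z^N-Z^{N,0}$. The squared total variation between the path laws is at most
$$CnN^{-c_0}+CD^2\int_0^1\sigma_t^{-2}e^{-cD^2/\sigma_t}dt.$$
This tends to zero as $D\to\infty$, since $n>D$. As $\mathbb E|X_t^0|\le C$, we get $\mathbb P(|X_t^N|\ge D/8)\to0$ uniformly for $t\le1-1/N$. Together with (1.5), this gives (5.4) for all $t$. ∎

### 5.4. Discussion

The results have three limitations.

- **Fixed dimension.** The exponents $1/(2\lambda)$ and $1/\lambda$ do not depend on $d$, but the constants do. The exponent $c$ in Theorem 1.1 has not been optimized.
- **Continuous time.** Like (1.1), our theorems concern the SDE with the same vectors $\xi_i$ at all times. They do not cover time discretization or the outer zooming loop of [12]. The lower bounds apply to this sampler, not to all zero-order methods.
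- **Fixed growth ratio.** For a given $\rho>1$, the worst exponent lies between $\max\{\frac12,(1-1/\rho)^2\}/\lambda$ and $(1-\frac1{2\rho})/\lambda$. These bounds meet as $\rho\to1$ and as $\rho\to\infty$. We have not determined the value in between.
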